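\documentclass[a4paper]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\M}{\boldsymbol M}
\newcommand{\C}{\mathcal C}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathcal E}
\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\Hs}{\mathsf H}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Hidden convexity, cut loci and the central limit theorem for Fr\'echet means on Stiefel manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
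\maketitle

\begin{abstract}
Hotz, Le and Wood found that the central limit theorem (CLT) for intrinsic Fr\'echet means acquires a non-standard term when the cut locus has co-dimension one. Outside symmetric spaces this co-dimension is seldom known. We determine it for the real Stiefel manifold of $k$-frames in $\R^p$, for all $2\le k<p$ and all metrics in the usual family $g_\beta$, which contains the canonical ($\beta=1/2$) and Euclidean ($\beta=1$) metrics. It equals $p-2k+1$ if $\beta\ge1$ and $p\ge2k$, and it equals one otherwise. In the first case we also find the cut time of every geodesic: a generic geodesic minimises until its $k$-plane first meets the initial $k$-plane non-trivially. In the same range we obtain a $k\times k$ matrix whose positivity certifies that a critical point is the unique Fr\'echet mean, and we prove that every local mean of $n\ge2$ points is global if $p>nk$. The method applies to compact regular sets of sufficiently tall matrices with linearly constrained Gram matrix. Among these are manifolds, not homotopy equivalent to any compact homogeneous space, on which every geodesic minimises up to its first conjugate point and the non-standard term never arises.
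\end{abstract}

\section{Introduction}

The Fr\'echet mean of a distribution on a Riemannian manifold is the minimiser of the expected squared geodesic distance. On a compact manifold the squared distance from a point is singular along the cut locus of that point. These singularities make it hard to recognise the mean, since there may be other local minima, and they can change the fluctuations of the sample mean. This paper studies both matters on Stiefel manifolds and on a larger class of matrix manifolds.

The CLT of Bhattacharya and Patrangenaru \cite{BP} has a sandwich covariance built from the expected Hessian of the squared distance. We call this the standard CLT. Bhattacharya and Lin \cite{BhLi} extended it to distributions with little mass near the cut locus, whereas Hotz and Huckemann \cite{HH} showed that it can fail on the circle. Hotz, Le and Wood \cite{HLW} explained the difference. Under two geometric assumptions and a continuous density near the cut locus, they proved a CLT containing a non-standard term, which is an integral over the co-dimension one part of the cut locus. Their assumptions have since been verified for real Grassmannians by Banerjee, Banerjee and Das \cite{BBD}. Related limit theorems are given by Cao \cite{Cao}, Pal \cite{Pal} and Qiu, Yao and Yu \cite{QYY}.

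To use the criterion of \cite{HLW} one needs the dimension of the cut locus, and the examples in \cite{HLW,BBD} are all symmetric spaces. On a compact simply connected symmetric space every cut point is a first conjugate point (Crittenden \cite{Cr}), which forces co-dimension at least two. Simple connectivity alone does not have this effect (Weinstein \cite{We}). Few other cut loci are known in higher dimensions; see Sakai \cite{Sa} for Berger spheres and Itoh and Kiyohara \cite{IK} for ellipsoids. For statistics the most conspicuous missing case is the Stiefel manifold. Its geodesics are explicit \cite{EAS,HMS}, its injectivity radius in the Euclidean metric was found by Zimmermann and Stoye \cite{ZS}, and upper bounds on that radius for other metrics are due to Absil and Mataigne \cite{AM}. We know of no earlier determination of its cut locus, or of the dimension of that set, beyond special cases.

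We have three aims: (i) to decide on which Stiefel manifolds the non-standard term occurs, and to find the cut locus whenever it does not; (ii) to replace the assumptions of uniqueness and non-degeneracy of the mean by an explicit matrix inequality; and (iii) to show that absence of the non-standard term is compatible with topology far more complicated than that of a symmetric space.

One observation underlies all three. For the metrics we consider, the energy of a path of matrices is a convex function of the inner products between its columns at different times, and the constraints are linear in these inner products. A geodesic of $p\times k$ matrices occupies at most $2k$ dimensions of $\R^p$. If a dimension is left over, the second variation in that direction is a certificate of global minimality. The principle that rank-deficient second-order critical points are global minima comes from low-rank semidefinite programming; see Burer and Monteiro \cite{BM} and Journ\'ee et al.\ \cite{JBAS}. Similar arguments are used for harmonic maps into spheres, as in Sandier and Shafrir \cite{SS}. The reduction of Stiefel geodesics to $2k$ dimensions appears in \cite{EAS} and in Harms and Mennucci \cite{HM}. Our contribution is to combine these ideas to determine cut loci and to control Fr\'echet functions.

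Section 2 contains the statements and some examples. Theorem 1 is proved in Section 3, Theorem 2 in Section 4, and the results on Fr\'echet means in Section 5.

\section{Main Results}

\subsection{The cut locus}

Fix integers $p_j\ge k_j\ge1$ for $j=1,\dots,b$. We consider block-diagonal real matrices $x=\diag(x_1,\dots,x_b)$ with $x_j$ of size $p_j\times k_j$, with the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A subscript $j$ always denotes the $j$th block. The reader interested in Stiefel manifolds may take $b=1$. Let $Q_1,\dots,Q_q$ be symmetric block-diagonal matrices with blocks of size $k_j\times k_j$, let $c_1,\dots,c_q\in\R$, and put
\begin{equation}
\M=\{x:\ \tr(Q_i\,x^\top x)=c_i,\ i=1,\dots,q\}.
\label{gram}
\end{equation}
We call $\M$ a \emph{Gram manifold} if it is compact and connected, has more than one point, and $xQ_1,\dots,xQ_q$ are linearly independent at each $x\in\M$. It is then a real analytic manifold, whose dimension we denote by $m$. Write $\sk$ and $\sym$ for the skew-symmetric and symmetric parts of a matrix, and $\col$ for the column space. For $\beta\ge1$ we equip $\M$ with the metric
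\begin{equation}
g_\beta(V,V)=\|V\|^2+(\beta-1)\|\sk(x^\top V)\|^2,\qquad V\in\T_x(\M).
\label{metric}
\end{equation}
Thus $g_1$ is the induced Euclidean metric. The important parameter is
\[
\kappa=\min_j\,(p_j-2k_j+1).
\]

The Stiefel manifold $\mathcal V_{p,k}=\{x\in\R^{p\times k}:x^\top x=I_k\}$, $k<p$, is a Gram manifold with $b=1$. Its tangent vectors are $V=xA+B$ with $A^\top=-A$ and $x^\top B=0$, and $g_\beta(V,V)=\beta\|A\|^2+\|B\|^2$. On $\mathcal V_{p,k}$ we therefore allow every $\beta>0$. This is the family of \cite{HMS}, and $\beta=1/2$ gives the canonical metric of \cite{EAS}.

Let $\rho$ be the Riemannian distance and $\C_x$ the cut locus of $x$. The set $\C_x$ is subanalytic (Buchner \cite{Bu}), so its Hausdorff and topological dimensions agree. By Lemma \ref{identity} below, each geodesic $Y(t)$ satisfies
\begin{equation}
\ddot Y+2\dot YP+Y(\dot P+\Lambda)=0,\qquad P=(\beta-1)\sk(Y^\top\dot Y),
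\label{geod}
\end{equation}
for a unique smooth $\Lambda(t)$ in the span of the $Q_i$. With $P$ and $\Lambda$ held fixed, the differential equation in \eqref{geod} is linear. Let $N(t)$ and $D(t)$ be its square block-diagonal solutions with
\[
N(0)=0,\quad\dot N(0)=I,\qquad D(0)=I,\quad\dot D(0)=0,
\]
and define
\begin{equation}
\tau(Y)=\inf\{t>0:\ \det N(t)=0\}.
\label{tau}
\end{equation}

\begin{theorem}\label{th1}
Let $\M$ be a Gram manifold with $\beta\ge1$ and $\kappa\ge1$.
\begin{enumerate}
\item[$(a)$] A non-constant geodesic $Y$ is minimising on $[0,T]$ if and only if $T\le\tau(Y)$.
\item[$(b)$] For every $x\in\M$, the cut locus $\C_x$ has co-dimension at least $\kappa$.
\item[$(c)$] If $\kappa\ge2$, the cut point along every geodesic is the first conjugate point. In particular, every geodesic segment with non-negative second variation is a shortest path.
\item[$(d)$] $\rho(x,y)^2$ is a convex function of the joint Gram matrices $[x_j\ y_j]^\top[x_j\ y_j]$, $j=1,\dots,b$.
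\end{enumerate}
\end{theorem}

On Stiefel manifolds the bound in $(b)$ is attained, and neither restriction on the parameters in $(c)$ can be relaxed. For a tangent vector $V=xA+B$ define $k\times k$ blocks by
\begin{equation}
\begin{pmatrix}\Theta_{11}(t)&\Theta_{12}(t)\\ \Theta_{21}(t)&\Theta_{22}(t)\end{pmatrix}
=\exp\left\{t\begin{pmatrix}0&-B^\top B\\ I_k&2\beta A\end{pmatrix}\right\}.
\label{Theta}
\end{equation}

\begin{theorem}\label{th2}
Let $\M=\mathcal V_{p,k}$ with $2\le k<p$, and let $\beta>0$.
\begin{enumerate}
\item[$(a)$] If $\beta\ge1$ and $p\ge2k$, every cut locus has co-dimension exactly $p-2k+1$. The cut time of the geodesic $Y$ from $x$ with initial velocity $xA+B\ne0$ is the first $t>0$ at which $\Theta_{21}(t)$ is singular. If $B$ has rank $k$, this is the first $t>0$ at which $\col Y(t)\cap\col x\ne\{0\}$.
\item[$(b)$] If $\beta<1$ or $p<2k$, every cut locus has co-dimension one.
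\end{enumerate}
\end{theorem}

\subsection{Fr\'echet means and the Central Limit Theorem}

For a probability measure $\mu$ on $\M$ put
\[
F_\mu(x)=\int_{\M}\rho(x,y)^2\dd\mu(y),\qquad G_\mu(x)=\int_{\M\setminus\C_x}\exp_x^{-1}(y)\dd\mu(y).
\]
A Fr\'echet mean is a global minimiser of $F_\mu$.

Suppose that $\beta\ge1$, $\kappa\ge1$ and $y\notin\C_x$, and let $Y:[0,1]\to\M$ be the minimising geodesic from $x$ to $y$. By Theorem \ref{th1}, $\tau(Y)>1$, so we may define
\begin{equation}
S(x,y)=\sym\{D(1)N(1)^{-1}\},\qquad S_\mu(x)=\int_{\M\setminus\C_x}S(x,y)\dd\mu(y),
\label{S}
\end{equation}
the second whenever the integral exists. Finally, write
\[
\Pi_xV=V+(\beta-1)\,x\sk(x^\top V).
\]
The map $\Pi_x$ is linear, and $\langle\Pi_xV,\Delta\rangle=g_\beta(V,\Delta)$ for $V,\Delta\in\T_x(\M)$.

\begin{theorem}\label{th3}
Let $\M$ be a Gram manifold with $\beta\ge1$ and $\kappa\ge1$.
\begin{enumerate}
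\item[$(a)$] For all $x,z\in\M$ and $y\notin\C_x$,
\begin{equation}
\rho(z,y)^2\ge\rho(x,y)^2-2\langle\Pi_x\exp_x^{-1}(y),z-x\rangle+\langle(z-x)S(x,y),z-x\rangle.
\label{minorant}
\end{equation}
\item[$(b)$] Suppose that $\mu(\C_x)=0$, $G_\mu(x)=0$ and $S_\mu(x)$ exists. If $S_\mu(x)$ is non-negative definite then $x$ is a Fr\'echet mean of $\mu$. If it is positive definite then $x$ is the only one.
\item[$(c)$] Let $n\ge2$ and suppose that $p_j>nk_j$ for every $j$. Then, for arbitrary $\xi_1,\dots,\xi_n\in\M$, every local minimiser of $\sum_i\rho(\,\cdot\,,\xi_i)^2$ is a global minimiser.
\end{enumerate}
\end{theorem}

For $y\notin\C_x$ let $\Hs(x,y)$ be the Hessian of $\frac12\rho(\,\cdot\,,y)^2$ at $x$, viewed either as a bilinear form or as a self-adjoint operator. It is the negative of the tensor $H(x\mid y)$ of \cite{HLW}. Put
\[
\Gamma_\mu(x)=\int_{\M\setminus\C_x}\Hs(x,y)\dd\mu(y).
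\]
Let $\hat\xi_n$ be any measurable choice of Fr\'echet mean of the empirical distribution of a random sample $\xi_1,\dots,\xi_n$ from $\mu$. We use the following conditions on $\mu$ and a point $x_0$:
\begin{enumerate}
\item[(i)] on some neighbourhood of $\C_{x_0}$, $\mu$ has a bounded density with respect to Riemannian volume;
\item[(ii)] $x_0$ is the unique Fr\'echet mean of $\mu$, and $\Gamma_\mu(x_0)$ is positive definite.
\end{enumerate}
Condition (i) ensures that $\Gamma_\mu(x_0)$ exists; see Lemma \ref{C2}. We say that \emph{the standard CLT holds on $\M$} if (i) and (ii) always imply
\begin{equation}
\sqrt n\,\exp_{x_0}^{-1}(\hat\xi_n)\overset{d}\to\mathfrak N_m\left\{0,\ \Gamma_\mu(x_0)^{-1}V_0\,\Gamma_\mu(x_0)^{-1}\right\},
\label{clt}
\end{equation}
where $V_0=\mathrm{Cov}(\exp_{x_0}^{-1}(\xi_1))$.

\begin{theorem}\label{th4}
Let $\M$ be a Gram manifold with $\beta\ge1$ and $\kappa\ge2$. Then the standard CLT holds on $\M$. Moreover, under {\rm(i)} the matrix $S_\mu(x_0)$ exists. If it is positive definite and $G_\mu(x_0)=0$, then {\rm(ii)}, and hence \eqref{clt}, holds.
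\end{theorem}

\begin{corollary}\label{cor1}
For $2\le k<p$ and $\beta>0$, the standard CLT holds on $(\mathcal V_{p,k},g_\beta)$ if and only if $\beta\ge1$ and $p\ge2k+1$. In every other case \eqref{clt} fails for some distribution with a smooth density satisfying {\rm(ii)}.
\end{corollary}

\subsection{Discussion of assumptions}

Corollary \ref{cor1} separates the two metrics in common use. When $k\ge2$ and $p>2k$, the non-standard term never appears for the Euclidean metric. For the canonical metric it can appear however large $p$ is. For $\beta<1$ or $p<2k$ we determine only the dimension of the cut locus, not the cut time. Nor do we classify all manifolds on which the standard CLT holds; example $(c)$ below shows how varied they are.

Theorem \ref{th3} does not confine the support to a ball, in contrast with uniqueness theorems such as that of Afsari \cite{Af}. Inequality \eqref{minorant} is similar in spirit to the variance inequalities which Le Gouic et al.\ \cite{LPRS} derive from extendibility of geodesics. Here the coefficient is a matrix, the bound is available all the way to the cut locus, and it is exact to second order in the directions described in Lemma \ref{sharp}. Positivity of $S_\mu$ is only a sufficient condition, but it is close to necessary when the $p_j$ are large.

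\begin{proposition}\label{prop1}
Let $\M$ be a Gram manifold with $\beta\ge1$ and $\kappa\ge2$, and let $x_0$ be a local minimiser of $F_\mu$ satisfying {\rm(i)}. Then the eigenvalues of the $j$th block of $S_\mu(x_0)$ are at least $-ck_j/(p_j-2k_j)$. The constant $c$ depends on $\beta$ and the constraints in \eqref{gram}, but not on $\mu$ or $p_1,\dots,p_b$.
\end{proposition}

\subsection{Three examples}

$(a)$ \emph{Spheres and ellipsoids.} On the unit sphere $k=1$ and $P=0$. For a geodesic of speed $\theta$ we have $\Lambda=\theta^2$, so $\tau=\pi/\theta$ and $S=\theta\cot\theta$. More generally, the ellipsoid $\sum_ja_j\|x_j\|^2=1$, with $a_j>0$ and $x_j\in\R^{p_j}$, has $\kappa=\min_jp_j-1$. Hence the standard CLT holds on every ellipsoid in which each semi-axis has multiplicity at least three.

\vskip 6pt
$(b)$ \emph{Stiefel manifolds with $\beta\ge1$ and $p\ge2k$.} Write $\exp_x^{-1}(y)=V=xA+B$. Formula \eqref{ND} below gives
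\[
S(x,y)=\sym\{\Theta_{11}(1)\,\Theta_{21}(1)^{-1}\}.
\]
For $\beta=1$ we have $P=0$, and $\Lambda(t)$ is orthogonally conjugate to $V^\top V$ by \eqref{PL}. Let $\sigma(y)$ be the largest singular value of $V$. If $\sigma(y)<\pi$, replacing $\Lambda$ by $\sigma(y)^2I_k$ in \eqref{Smin} shows that $S(x,y)\ge\sigma(y)\cot\sigma(y)\,I_k$. Now suppose that $p>2k$, that (i) holds at $x$, and that $G_\mu(x)=0$. Then $x$ is the unique Fr\'echet mean and \eqref{clt} holds, provided that $\sigma<\pi$ almost surely and
\[
\int\sigma\cot\sigma\dd\mu>0.
\]

\vskip 6pt
$(c)$ \emph{Manifolds associated with polytopes.} Let $\mathcal P=\{w\in\R^d:f_j(w)\ge0,\ j=1,\dots,b\}$ be a simple $d$-polytope, with one affine function $f_j$ for each facet. For $p\ge3$ put
\[
\M_{\mathcal P}=\{(x_1,\dots,x_b)\in(\R^p)^b:\ \hbox{for some }w\in\mathcal P,\ \|x_j\|^2=f_j(w)\hbox{ for all }j\},
\]
with the induced Euclidean metric. This set is defined by $b-d$ independent equations $\sum_j\lambda_j\|x_j\|^2=\hbox{const}$, where $\lambda$ runs through a basis of the relations $\sum_j\lambda_j\,\mathrm df_j=0$. A dependence between their gradients at $x$ would be a non-zero relation involving only facets containing $w$. There is none, because $\mathcal P$ is simple. Also $\M_{\mathcal P}$ is the quotient of $\mathcal P\times(S^{p-1})^b$ in which the $j$th sphere is collapsed over the $j$th facet, so it is compact and connected. It is therefore a Gram manifold with $\kappa=p-1\ge2$.

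The cubical decomposition of $\mathcal P$ identifies this quotient with the polyhedral product $(D^p,S^{p-1})^\Sigma$, where $\Sigma$ is the boundary complex of the dual polytope. (See \cite[Chapter 6]{BuPa}, where $p=2$; the identification does not depend on $p$.) This space has a cell structure without 1-cells, so it is simply connected. The splitting theorem of Bahri et al.\ \cite{BBCG} gives
\begin{equation}
\tilde H_i(\M_{\mathcal P};\mathbb Z)\cong\bigoplus_{\emptyset\ne J\subseteq\{1,\dots,b\}}\tilde H_{i-(p-1)|J|-1}(\Sigma_J;\mathbb Z),
\label{split}
\end{equation}
where $\Sigma_J$ is the full subcomplex on $J$.

\begin{corollary}\label{cor2}
Consider the compact real analytic Riemannian manifolds on which every geodesic minimises up to its first conjugate point and the standard CLT holds.
\begin{enumerate}
\item[$(a)$] The reduced integral homology of any finite simplicial complex is, after a shift in degree, a direct summand of the homology of one of them.
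\item[$(b)$] One of them, of dimension $12$, is not homotopy equivalent to any compact homogeneous space.
\end{enumerate}
\end{corollary}

\begin{proof}
Each $\M_{\mathcal P}$ belongs to the class, by Theorems \ref{th1} and \ref{th4}. A finite complex is a subcomplex of the boundary of a simplex. After barycentric subdivision it is a full subcomplex of the boundary of a simplicial polytope, so \eqref{split} proves $(a)$.

For $(b)$ take a pentagon and $p=3$. By \eqref{split} and the Hurewicz theorem, $\M_{\mathcal P}$ is a 4-connected 12-manifold with $\pi_5\cong\mathbb Z^5$. A compact simply connected homogeneous space of dimension $m$ is rationally elliptic, and hence satisfies $\sum_{i\ \mathrm{odd}}i\dim(\pi_i\otimes\mathbb Q)\le2m-1$ \cite[Section 32]{FHT}. Here the sum is at least $25$, whereas $2m-1=23$.
\end{proof}

\section{Proof of Theorem 1}

We begin with an exact formula for the difference between the energy of a geodesic and that of any other path. For a piecewise smooth path $Z:[0,T]\to\M$ write
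\[
\E(Z)=\int_0^Tg_\beta(\dot Z,\dot Z)\dd t,\qquad \alpha_Z=\sk(Z^\top\dot Z).
\]
Given a geodesic $Y$, with $P$ and $\Lambda$ as in \eqref{geod}, define a quadratic form on all block-diagonal matrix paths by
\[
L(W)=\int_0^T\left\{\|\dot W\|^2+2\langle WP,\dot W\rangle-\langle W\Lambda,W\rangle\right\}\dd t.
\]
The first lemma also holds on Stiefel manifolds with $0<\beta<1$.

\begin{lemma}\label{identity}
A smooth curve $Y$ in a Gram manifold is a geodesic if and only if it satisfies \eqref{geod} for some $\Lambda(t)$ in the span of the $Q_i$. This $\Lambda$ is unique and smooth. In that case, for every piecewise smooth $Z:[0,T]\to\M$,
\begin{equation}
\E(Z)-\E(Y)=L(Z-Y)+2\Big[\langle\Pi_Y\dot Y,Z-Y\rangle\Big]_0^T+(\beta-1)\int_0^T\|\alpha_Z-\alpha_Y\|^2\dd t.
\label{key}
\end{equation}
The index form of $Y$, on tangent fields $W$ vanishing at both ends, is
\begin{equation}
\I(W)=L(W)+(\beta-1)\int_0^T\|\sk(W^\top\dot Y+Y^\top\dot W)\|^2\dd t.
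\label{index}
\end{equation}
\end{lemma}

\begin{proof}
Since $P$ is skew-symmetric, the first variation of $\E$ along a tangent field $W$ vanishing at the ends is
\[
2\int_0^T\{\langle\dot Y+YP,\dot W\rangle-\langle\dot YP,W\rangle\}\dd t
=-2\int_0^T\langle\ddot Y+2\dot YP+Y\dot P,W\rangle\dd t.
\]
The $YQ_i$ form a basis of the Euclidean normal space of $\M$ at $Y$. The statements about \eqref{geod} follow.

Expanding the square $\|\alpha_Z-\alpha_Y\|^2$ and using $\langle P,\alpha_Z\rangle=\langle ZP,\dot Z\rangle$, we obtain
\begin{align*}
g_\beta(\dot Z,\dot Z)-g_\beta(\dot Y,\dot Y)
={}&\{\|\dot Z\|^2+2\langle ZP,\dot Z\rangle\}-\{\|\dot Y\|^2+2\langle YP,\dot Y\rangle\}\\
&+(\beta-1)\|\alpha_Z-\alpha_Y\|^2.
\end{align*}
Both paths satisfy the constraints in \eqref{gram}, so $\langle Z\Lambda,Z\rangle=\langle Y\Lambda,Y\rangle$ at each time. The first line on the right therefore integrates to $L(Z)-L(Y)$. With $W=Z-Y$,
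\[
L(Z)-L(Y)=L(W)+2\int_0^T\{\langle\dot Y+YP,\dot W\rangle-\langle\dot YP+Y\Lambda,W\rangle\}\dd t.
\]
By \eqref{geod} the last integrand is the derivative of $\langle\dot Y+YP,W\rangle$, and $\dot Y+YP=\Pi_Y\dot Y$. This proves \eqref{key}. For a variation $Z_s=Y+sW+O(s^2)$ with fixed ends, the coefficient of $s^2$ in \eqref{key} is \eqref{index}.
\end{proof}

The form $L$ does not couple different rows. Each row $u$ of the $j$th block contributes
\[
\ell_j(u)=\int_0^T\left\{\|\dot u\|^2+2\langle uP_j,\dot u\rangle-\langle u\Lambda_j,u\rangle\right\}\dd t,
\]
whose Euler--Lagrange equation is
\begin{equation}
\ddot u+2\dot uP_j+u(\dot P_j+\Lambda_j)=0.
\label{row}
\end{equation}
The solutions of \eqref{row} form a space of dimension $2k_j$, and those with $u(0)=0$ are $u=\dot u(0)N_j$. On functions vanishing at $0$ and $T$, the Morse index theorem (see, for example, \cite{Du}) states that $\ell_j$ has index $\sum_{0<t<T}\dim\ker N_j(t)$. Its null space consists of the solutions of \eqref{row} vanishing at $0$ and $T$. On such functions, therefore:
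\begin{enumerate}
\item[(J1)] if $T<\tau(Y)$, every $\ell_j$ is positive definite;
\item[(J2)] if $T=\tau(Y)$, every $\ell_j$ is non-negative and some $\ell_j$ has a non-zero null space;
\item[(J3)] if $T>\tau(Y)$, some $\ell_j$ takes a negative value.
\end{enumerate}

Put $U_j=\col[Y_j(0)\ \dot Y_j(0)]\subseteq\R^{p_j}$, so that $\dim U_j\le2k_j$. For each $e\in\R^{p_j}$ the row $e^\top Y_j$ solves \eqref{row}, and it has zero initial data if and only if $e\perp U_j$. Hence
\begin{equation}
e^\top Y_j\equiv0\iff e\perp U_j.
\label{span}
\end{equation}
In particular $\col Y_j(t)\subseteq U_j$ for all $t$. Write $eu$ for the matrix path whose $j$th block is the product of the column $e$ and the row $u(t)$, the other blocks being zero. If $e\perp U_j$ and $W=eu$, then $Y^\top W$, $Y^\top\dot W$ and $W^\top\dot Y$ all vanish. Thus $W$ is tangent to $\M$ for \emph{every} function $u$, and when $u$ vanishes at the ends,
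\begin{equation}
\I(eu)=\|e\|^2\ell_j(u),\qquad e\perp U_j.
\label{spare}
\end{equation}

When $p_j=2k_j$ there may be no non-zero $e$ of this kind. The next lemma allows us to add a row.

\begin{lemma}\label{stable}
Let $\M$ be a Gram manifold with $\kappa\ge1$, and let $\M'$ be defined by the same constraints with row numbers $p_j'\ge2k_j$. Then $\M'$ is a Gram manifold. If $p_j'\ge p_j$ for all $j$, the inclusion $\M\subseteq\M'$ obtained by adding zero rows preserves distances, geodesics and the matrices $P$ and $\Lambda$.
\end{lemma}

\begin{proof}
The same matrices $x^\top x$ occur for $\M$ and $\M'$. Both $\|x\|$ and the independence of the $xQ_i$ depend only on $x^\top x$. So $\M'$ is compact and satisfies the independence condition. Given $x,y\in\M'$, we can move $y$ by the connected group $\prod_jSO(p_j')$ until $x^\top y=0$. The path $x\cos t+y\sin t$ then lies in $\M'$, so $\M'$ is connected.

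Adding zero rows preserves \eqref{geod}, which proves the assertion about geodesics. Let $x,y\in\M$ and let $Y$ be a minimising geodesic between them in $\M'$. The space $U_j$ contains $\col[x_j\ y_j]$ and has dimension at most $2k_j\le p_j$. Hence some element of $O(p_j')$ fixes $x_j$ and $y_j$ and maps $U_j$ into $\R^{p_j}$. These maps together form an isometry of $\M'$ which carries $Y$ to a path in $\M$ with the same ends. The two distances therefore agree.
\end{proof}

\noindent\textit{Proof of Theorem} 1.

\vskip 6pt
\noindent\textbf{Step 1.} \textit{Parts $(a)$ and $(c)$.}
Let $T\le\tau(Y)$, and let $Z$ have the same ends as $Y$. The boundary term in \eqref{key} vanishes. The other two terms are non-negative, by (J1), (J2) and $\beta\ge1$. So $Y$ minimises energy, and hence length. This implication does not use $\kappa\ge1$.

Let $T>\tau(Y)$. By Lemma \ref{stable} we may assume that $\kappa\ge2$, so that $U_j^\perp\ne\{0\}$ for every $j$. By (J3) and \eqref{spare} the index form takes a negative value, and $Y$ is not minimising. This proves $(a)$. As $\M$ is compact, it also shows that $\tau(Y)<\infty$.

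At $T=\tau(Y)$ the index form is non-negative. By (J2) there are an index $j$ and a non-zero solution $u$ of \eqref{row} vanishing at both ends. By \eqref{spare},
\begin{equation}
\hbox{each $eu$ with $e\perp U_j$ is a Jacobi field vanishing at $0$ and $\tau(Y)$.}
\label{jacobi}
\end{equation}
If $\kappa\ge2$ we may take $e\ne0$, so the cut point is conjugate. No conjugate point precedes the cut point, and $(c)$ follows.

\vskip 6pt
\noindent\textbf{Step 2.} \textit{Part $(b)$.}
Let $\K_x\subset\T_x(\M)$ be the tangent cut locus, so that $\C_x=\exp_x(\K_x)$. The cut time is continuous, so $\K_x$ is homeomorphic to $S^{m-1}$. It is the boundary of the compact subanalytic set of $V$ with $g_\beta(V,V)=\rho(x,\exp_xV)^2$, and so is subanalytic. We use two standard facts about an analytic map restricted to a relatively compact subanalytic set \cite{BiMi,vdD}. First, the image of a subset on which the differential has rank at most $r$ has dimension at most $r$. Second, the set of points whose fibre has dimension $d$ is subanalytic, and its dimension is $d$ less than that of its preimage.

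Take $V\in\K_x$ and $Y(t)=\exp_x(tV)$, so that $\tau(Y)=1$. Choose $j$ and $u$ as in Step 1. If $\dim U_j\le2k_j-1$, then \eqref{jacobi} provides at least $p_j-2k_j+1\ge\kappa$ independent Jacobi fields. The differential of $\exp_x$ at $V$ then has rank at most $m-\kappa$. The images of all such $V$ lie in a set of dimension at most $m-\kappa$.

Suppose instead that $\dim U_j=2k_j$. By \eqref{span}, the map $e\mapsto e^\top Y_j$ is an isomorphism from $U_j$ onto the solution space of \eqref{row}. After rescaling $u$ we have $u=e_0^\top Y_j$ for a unit vector $e_0\in U_j$. Since $u$ vanishes at the ends, $e_0$ is orthogonal to the columns of $Y_j(0)$ and $Y_j(1)$. The orthogonal group of $\R e_0\oplus U_j^\perp$ therefore acts by isometries fixing both ends of $Y$. It carries $Y$ to the geodesics
\begin{equation}
Y+(e-e_0)u,\qquad e\in\R e_0\oplus U_j^\perp,\quad\|e\|=1.
\label{sphere}
\end{equation}
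Their initial velocities lie in $\K_x$. Since $\dot u(0)\ne0$, they form a sphere of dimension $p_j-2k_j\ge\kappa-1$. The points of $\C_x$ whose fibre in $\K_x$ has dimension at least $\kappa-1$ form a set of dimension at most $(m-1)-(\kappa-1)=m-\kappa$. This proves $(b)$.

\vskip 6pt
\noindent\textbf{Step 3.} \textit{Part $(d)$.}
Two pairs with the same tuple $\mathsf G$ of joint Gram matrices differ by an element of $\prod_jO(p_j)$. Hence $\rho^2=\Phi(\mathsf G)$ for some function $\Phi$. Since $p_j\ge2k_j$, the domain of $\Phi$ consists of all tuples of non-negative definite matrices whose diagonal blocks satisfy the constraints, which is a convex set. By Lemma \ref{stable}, $\Phi$ is unchanged when each $p_j$ is doubled.

Let $Y$ and $Y'$ be minimising geodesics on $[0,1]$ whose ends have tuples $\mathsf G$ and $\mathsf G'$, and let $0<s<1$. Form $Z$ by stacking $\sqrt s\,Y_j$ on $\sqrt{1-s}\,Y'_j$ in each block. This is a path in the manifold with doubled rows, and its ends have tuple $s\mathsf G+(1-s)\mathsf G'$. Moreover,
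\[
\|\dot Z\|^2=s\|\dot Y\|^2+(1-s)\|\dot Y'\|^2,\qquad\alpha_Z=s\alpha_Y+(1-s)\alpha_{Y'}.
\]
Since $\beta\ge1$, we get $\Phi(s\mathsf G+(1-s)\mathsf G')\le\E(Z)\le s\Phi(\mathsf G)+(1-s)\Phi(\mathsf G')$. \hfill$\square$

\section{Proof of Theorem 2}

The group $SO(p)$ acts transitively by isometries, so it is enough to consider one point $x$.

\vskip 6pt
\noindent\textbf{Step 1.} \textit{The cut time.}
We first recall the geodesics \cite{EAS,HMS}, for any $\beta>0$. Given $V=xA+B$, put
\[
\Omega=2\beta xAx^\top+Bx^\top-xB^\top,\qquad R(t)=e^{(1-2\beta)tA},\qquad Y(t)=e^{t\Omega}xR(t).
\]
Then $Y$ lies in $\mathcal V_{p,k}$, $\dot Y(0)=V$ and $Y^\top\dot Y=A$. Set
\begin{equation}
P=(\beta-1)A,\qquad\Lambda=R^\top\{(1-2\beta)A^2+B^\top B\}R.
\label{PL}
\end{equation}
With these coefficients, the substitution $u=vR$ turns \eqref{row} into
\begin{equation}
\ddot v-2\beta\dot vA+vB^\top B=0.
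\label{const}
\end{equation}
From $\Omega x=2\beta xA+B$ and $\Omega B=-xB^\top B$ we have $\Omega^2x=2\beta\Omega xA-xB^\top B$. So the rows of $e^{t\Omega}x$ solve \eqref{const}, and $Y$ satisfies \eqref{geod}. As $\Lambda$ is symmetric, $Y$ is the geodesic with initial velocity $V$. Writing \eqref{const} as a first-order system for $(v,\dot v)$ and comparing with \eqref{Theta} gives
\begin{equation}
N=\Theta_{21}R,\qquad D=\{\Theta_{11}-(1-2\beta)A\Theta_{21}\}R.
\label{ND}
\end{equation}

For $\beta\ge1$ and $p\ge2k$, the first description of the cut time now follows from Theorem \ref{th1}$(a)$. The rows of $(I_p-xx^\top)Y(t)$ solve \eqref{row}, and this matrix has initial value $0$ and initial derivative $B$. Thus
\[
(I_p-xx^\top)Y(t)=BN(t).
\]
If $B$ has rank $k$, then $N(t)$ is singular exactly when the left side has a non-zero kernel. This happens exactly when $\col Y(t)\cap\col x\ne\{0\}$.

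\vskip 6pt
\noindent\textbf{Step 2.} \textit{The dimension when $\beta\ge1$ and $p\ge2k$.}
We shall twice use the following fact about solutions $u,h$ of \eqref{row}:
\begin{equation}
u\not\equiv0\quad\hbox{and}\quad h^\top u+u^\top h\equiv0\qquad\Longrightarrow\qquad h\equiv0.
\label{rankone}
\end{equation}
Indeed, the symmetric product of two non-zero vectors is non-zero. So $h$ vanishes on any interval where $u$ does not, and hence everywhere.

Take $A=0$, and let $B$ have orthogonal columns of lengths $\pi=\omega_1>\omega_2\ge\dots\ge\omega_k>0$. Then $N(t)=\diag(\sin(\omega_it)/\omega_i)$, so this vector lies in $\K_x$ and $N(1)$ has corank one. Let $\K'$ be the intersection of $\K_x$ with a small open ball around it. Then $\dim\K'=m-1$. Throughout $\K'$ the matrix $B$ has rank $k$ and $N(1)$ has corank one.

Let $Y$ have initial velocity in $\K'$. Then $U=\col[x\ B]$ has dimension $2k$. As in Section 3, the null space of $\ell$ on $[0,1]$ is spanned by $u=e_0^\top Y$ for a unit vector $e_0\in U$. If $Z$ is another minimising geodesic with the same ends, \eqref{key} gives $L(Z-Y)=0$. Hence $Z=Y+wu$ for some $w\in\R^p$. The constraint $Z^\top Z=I_k$ reads
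\[
h^\top u+u^\top h=0,\qquad\hbox{where }h=(w+\tfrac12\|w\|^2e_0)^\top Y.
\]
By \eqref{rankone} and \eqref{span}, $w+\frac12\|w\|^2e_0\in U^\perp$. Thus $e_0+w$ is a unit vector of $\R e_0\oplus U^\perp$, and $Z$ is one of the geodesics \eqref{sphere}. The fibres of $\exp_x$ on $\K'$ therefore have dimension at most $p-2k$, which gives $\dim\C_x\ge m-1-(p-2k)$. Theorem \ref{th1}$(b)$ supplies the opposite inequality, and $(a)$ is proved.

\vskip 6pt
For $(b)$ it suffices to find $V\in\K_x$ at which $\exp_x$ is non-singular. Then $\exp_x$ embeds a neighbourhood of $V$ in the topological sphere $\K_x$, so $\dim\C_x=m-1$.

\vskip 6pt
\noindent\textbf{Step 3.} \textit{The case $\beta\ge1$ and $p<2k$.}
Put $r=p-k$, so that $1\le r<k$. Take $A=0$. Let the first $r$ columns of $B$ be orthogonal, of lengths $\pi=\omega_1>\omega_2\ge\dots\ge\omega_r>0$, and let the others be zero. Then $U=\R^p$, $P=0$ and $\Lambda=\diag(\omega_1^2,\dots,\omega_r^2,0,\dots,0)$. On paths vanishing at $0$ and $1$ the form $L$ is non-negative. Its null space consists of the paths $wu$ with $w\in\R^p$ and $u(t)=(\sin\pi t,0,\dots,0)$.

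By \eqref{key}, $Y$ is minimising on $[0,1]$. Changing the sign of the first column of $B$ gives a different geodesic with the same ends and the same length. Hence $B\in\K_x$. By \eqref{index}, a Jacobi field vanishing at both ends has the form $wu$. It is tangent to $\mathcal V_{p,k}$, so $h^\top u+u^\top h\equiv0$ with $h=w^\top Y$. By \eqref{rankone} and \eqref{span}, $w\perp U$, and so $w=0$. Thus $\exp_x$ is non-singular at $B$.

\vskip 6pt
\noindent\textbf{Step 4.} \textit{The case $\beta<1$.}
Take $B=0$. Let $A$ have upper left block $\left(\begin{smallmatrix}0&-\pi\\ \pi&0\end{smallmatrix}\right)$ and zeros elsewhere. Then $Y(t)=xe^{tA}$ is a closed geodesic of period $2$, so its cut time is at most $1$. We show that it has no conjugate point in $(0,1]$.

The isometry $y\mapsto(2xx^\top-I_p)y$ fixes $Y$. It splits the index form into an orthogonal sum over the fields with $W=xx^\top W$ and those with $x^\top W=0$. The first are tangent to $x\,SO(k)$, a component of the fixed set, which is totally geodesic and carries a bi-invariant metric. Conjugate points in that group occur when $t\,\mathrm{ad}_A$ has an eigenvalue in $2\pi i\,\mathbb Z\setminus\{0\}$. The eigenvalues of $\mathrm{ad}_A$ lie in $\{0,\pm\pi i\}$, so there is no such point before $t=2$.

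For the second kind of field, $W^\top\dot Y=Y^\top\dot W=0$, so $\I(W)=L(W)$ by \eqref{index}. Here
\[
\Theta_{21}(t)=\int_0^te^{2\beta sA}\dd s,
\]
which is first singular at $t=1/\beta>1$. By \eqref{ND} and (J1), $L$ is positive definite on $[0,1]$. Hence the cut point along $Y$ is not conjugate. \hfill$\square$

\section{Proof of Theorems 3 and 4}

\subsection{Two lemmas}

Assume that $\beta\ge1$ and $\kappa\ge1$. Let $y\notin\C_x$ and $V=\exp_x^{-1}(y)$, and consider $Y(t)=\exp_x(tV)$ on $[0,1]$. For a row vector $a\in\R^{k_j}$, the solution of \eqref{row} with $u(0)=a$ and $u(1)=0$ is
\[
u_a=aD_j-aD_j(1)N_j(1)^{-1}N_j.
\]
Integration by parts gives $\ell_j(u_a)=-\langle\dot u_a(0)+aP_j(0),a\rangle=aS_j(x,y)a^\top$, because $P_j$ is skew-symmetric. If $h$ vanishes at both ends, then $\ell_j(u_a+h)=\ell_j(u_a)+\ell_j(h)$. By (J1),
\begin{equation}
aS_j(x,y)a^\top=\min\{\ell_j(u):\ u(0)=a,\ u(1)=0\}.
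\label{Smin}
\end{equation}
Now apply \eqref{key} to a minimising geodesic $Z:[0,1]\to\M$ from $z$ to $y$. Discard the last term, which is non-negative, and use \eqref{Smin} for each row of $Z-Y$. The result is \eqref{minorant}.

For $\Delta\in\T_x(\M)$ let $z(s)=\exp_x(s\Delta)$, and define
\[
\tilde\Hs_y(\Delta)=\Hs(x,y)(\Delta,\Delta)+\langle\Pi_xV,\ddot z(0)\rangle,
\]
where $\ddot z$ is the ordinary second derivative of the matrix $z$. This is a quadratic form in $\Delta$. Its second term is linear in $V$, and is uniformly bounded for unit vectors $\Delta$. In particular that term integrates to zero over $y$ when $G_\mu(x)=0$.

\begin{lemma}\label{sharp}
We have $\tilde\Hs_y(\Delta)\ge\langle\Delta S(x,y),\Delta\rangle$. Equality holds if $\Delta=ea$, where $a\in\R^{k_j}$ is a row vector and $e\in\R^{p_j}$ is orthogonal to the columns of $x_j$ and $V_j$.
\end{lemma}

\begin{proof}
The gradient of $\rho(\,\cdot\,,y)^2$ at $x$ is $-2V$, so
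\[
\varphi(s):=\rho(z(s),y)^2-\rho(x,y)^2+2\langle\Pi_xV,z(s)-x\rangle=s^2\tilde\Hs_y(\Delta)+O(s^3).
\]
The inequality follows from \eqref{minorant}. For $\Delta=ea$, the field $W=eu_a$ is tangent along $Y$, and $Z_s(t)=\exp_{Y(t)}(sW(t))$ joins $z(s)$ to $y$. We have $Z_s-Y=sW+O(s^2)$ in $C^1$. Since $W^\top\dot Y=Y^\top\dot W=0$, we also have $\alpha_{Z_s}-\alpha_Y=O(s^2)$. Using $\rho(z(s),y)^2\le\E(Z_s)$ in \eqref{key} gives
\[
\varphi(s)\le s^2L(W)+O(s^3)=s^2\langle\Delta S(x,y),\Delta\rangle+O(s^3).\qedhere
\]
\end{proof}

The next lemma is a version, for bounded densities, of the observation in \cite{HLW} that a cut locus of co-dimension greater than one makes no contribution to the Hessian. It is proved in Appendix A.

\begin{lemma}\label{C2}
Let $\M$ be any compact connected Riemannian manifold of dimension $m$, and let {\rm(i)} hold. Then $\Hs(x_0,\cdot\,)$ is $\mu$-integrable. If in addition every cut locus has zero $(m-1)$-dimensional Hausdorff measure, then $F_\mu$ is $C^2$ near $x_0$, with gradient $-2G_\mu(x_0)$ and Hessian $2\Gamma_\mu(x_0)$ at $x_0$.
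\end{lemma}

\subsection{Proof of Theorem 3}

Part $(a)$ was proved above. Under the hypotheses of $(b)$, integrating \eqref{minorant} gives
\[
F_\mu(z)-F_\mu(x)\ge\langle(z-x)S_\mu(x),z-x\rangle\qquad\hbox{for all }z\in\M,
\]
which proves $(b)$.

For $(c)$, let $x$ be a local minimiser. Each $f_i=\rho(\,\cdot\,,\xi_i)^2$ is semiconcave, so the quotients
\[
\{f_i(\exp_xv)+f_i(\exp_x(-v))-2f_i(x)\}/g_\beta(v,v)
\]
are bounded above. Their sum is non-negative for small $v$, so each is also bounded below. If $x$ were a cut point of $\xi_i$, the $i$th quotient would be unbounded below \cite[Proposition 2.5]{CMS}. Hence no $\xi_i$ lies in $\C_x$; see \cite{LH} for the general phenomenon.

The vectors $V^{(i)}=\exp_x^{-1}(\xi_i)$ therefore sum to zero. Consequently the columns of $x_j,V^{(1)}_j,\dots,V^{(n)}_j$ span a space of dimension at most $nk_j<p_j$. Choose a unit vector $e$ orthogonal to it. For each row vector $a$, Lemma \ref{sharp} and the second-order condition at $x$ give
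\[
\sum_{i=1}^naS_j(x,\xi_i)a^\top=\sum_{i=1}^n\tilde\Hs_{\xi_i}(ea)=\sum_{i=1}^n\Hs(x,\xi_i)(ea,ea)\ge0.
\]
This holds for every $j$, so $(b)$ applies to the empirical distribution. \hfill$\square$

\subsection{Proof of Theorem 4 and Proposition 1}

We use the following case of van der Vaart \cite[Theorem 5.23]{vdV}, a theorem applied in this setting also by Pal \cite{Pal}. Suppose that $x_0$ is the unique Fr\'echet mean, that $\mu(\C_{x_0})=0$, and that $F_\mu$ is $C^2$ near $x_0$ with positive definite Hessian $2\Psi$ there. Then
\begin{equation}
\sqrt n\,\exp_{x_0}^{-1}(\hat\xi_n)\overset d\to\mathfrak N_m\{0,\Psi^{-1}V_0\Psi^{-1}\}.
\label{vdv}
\end{equation}
The remaining hypotheses of that theorem are automatic. In normal coordinates $\rho(\,\cdot\,,y)^2$ is Lipschitz uniformly in $y$, and it is differentiable at $x_0$ for $y\notin\C_{x_0}$. Also $\hat\xi_n\to x_0$ almost surely \cite[Proposition 1]{HLW}.

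When $\kappa\ge2$, Theorem \ref{th1}$(b)$ and Lemma \ref{C2} give $\Psi=\Gamma_\mu(x_0)$. So the standard CLT holds on $\M$.

For each $y\notin\C_{x_0}$ and each $j$ there is a unit vector $e$ as in Lemma \ref{sharp}. Hence the operator norm of $S(x_0,y)$ is at most that of $\Hs(x_0,y)$ plus a constant, and $S_\mu(x_0)$ exists. Suppose that it is positive definite and that $G_\mu(x_0)=0$. Then $x_0$ is the unique mean by Theorem \ref{th3}$(b)$. Integrating the inequality in Lemma \ref{sharp} gives $\Gamma_\mu(x_0)(\Delta,\Delta)\ge\langle\Delta S_\mu(x_0),\Delta\rangle$, so (ii) holds. This proves Theorem \ref{th4}.

For Proposition \ref{prop1}, let $\M^\circ$ be the manifold with the same constraints and row numbers $2k_j+1$. By semiconcavity, the forms $\tilde\Hs_y$ of $\M^\circ$ are bounded above on unit vectors by some $c>0$. Fix $j$ and a unit row vector $a$. Let $X\subseteq\R^{p_j}$ be the orthogonal complement of the column space of the $j$th block of $x_0$, and put $d=\dim X\ge p_j-k_j$. For a unit vector $e\in X$, an element of $\prod_iO(p_i)$ moves $x_0$ and $y$ into $\M^\circ$ and makes $ea$ tangent to it. By Lemma \ref{stable}, $\tilde\Hs_y(ea)\le c$.

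By Lemma \ref{sharp}, the quadratic form $e\mapsto\tilde\Hs_y(ea)$ on $X$ equals $\|e\|^2aS_j(x_0,y)a^\top$ on a subspace of dimension $d-k_j$. Its trace is therefore at most
\[
(d-k_j)\,aS_j(x_0,y)a^\top+ck_j.
\]
At a local minimiser, $G_\mu(x_0)=0$ and $\Gamma_\mu(x_0)\ge0$ by Lemma \ref{C2}. So the trace has non-negative integral. Since $d-k_j\ge p_j-2k_j$, the proposition follows. \hfill$\square$

\subsection{Proof of Corollary 1}

Sufficiency is Theorem \ref{th4}. In all other cases $\C_{x_0}$ has co-dimension one, by Theorem \ref{th2}. We exhibit the non-standard term of \cite{HLW} directly.

Outside a set of zero $(m-1)$-dimensional measure, each point of $\C_{x_0}$ is joined to $x_0$ by exactly two minimising geodesics, and is conjugate along neither \cite[Lemma 1]{HLW}. Let $y_0$ be such a point. By the inverse function theorem and compactness, $\rho^2=\min(\phi_1,\phi_2)$ near $(x_0,y_0)$, with $\phi_1$ and $\phi_2$ smooth. The two geodesics have different velocities at each end. So both partial gradients of $\chi=\phi_1-\phi_2$ are non-zero near $(x_0,y_0)$.

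Let $\eta$ be a probability measure with a smooth density $\psi$, supported near $y_0$ and positive at $y_0$. Near $x_0$ we have $F_\eta=\int\{\phi_1-\max(\chi,0)\}\psi\dd\!\vol$. Taking $\chi(x,\cdot\,)$ as one of the coordinates of $y$ shows that $F_\eta$ is smooth there. Differentiating twice gives
\[
\tfrac12\Hess F_\eta(x_0)=\Gamma_\eta(x_0)-J,\qquad
J=\frac12\int_{\{\chi(x_0,\cdot)=0\}}\frac{\nabla_x\chi\otimes\nabla_x\chi}{|\nabla_y\chi|}\,\psi\dd\!\vol_{m-1},
\]
where $J$ is non-negative definite and non-zero.

Fix a smooth radial probability density of small support on $\T_{x_0}(\M)$. Let $\nu_w$ be the image under $\exp_{x_0}$ of its translate by a small vector $w$. Then $G_{\nu_w}(x_0)=w$. If the support is small enough, $F_{\nu_0}$ has a unique and non-degenerate minimum at $x_0$. Put
\[
\mu=(1-\epsilon)\nu_w+\epsilon\eta,\qquad w=-\epsilon(1-\epsilon)^{-1}G_\eta(x_0).
\]
Then $x_0$ is a critical point of $F_\mu$. As $\epsilon\to0$, $F_\mu$ converges to $F_{\nu_0}$ uniformly on $\M$, and in $C^2$ near $x_0$. So for small $\epsilon>0$, $x_0$ is the unique mean and $\Psi=\Gamma_\mu(x_0)-\epsilon J$ is positive definite. Conditions (i) and (ii) hold, and so does \eqref{vdv}. Since $V_0$ is non-singular and $0<\det\Psi<\det\Gamma_\mu(x_0)$, the covariance in \eqref{vdv} has a larger determinant than the one in \eqref{clt}. \hfill$\square$

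\section*{Appendix A: Proof of Lemma \ref{C2}}

For $v\in\T_x(\M)$, let $\mathsf J_0$ and $\mathsf J_1$ be the linear maps such that every Jacobi field $W$ along $\exp_x(tv)$ satisfies $W(1)=\mathsf J_0W(0)+\mathsf J_1W'(0)$, where $W'$ is the covariant derivative. We represent them in orthonormal frames. Then $\mathsf J_1$ is the differential of $\exp_x$ at $v$. For $v$ in the open domain $\mathcal D_x$ bounded by the tangent cut locus, $\Hs(x,\exp_xv)=\mathsf J_1^{-1}\mathsf J_0$. The Jacobian of $\exp_x$ cancels the determinant in this inverse, so
\[
\int_{\M}\|\Hs(x,y)\|\dd\!\vol(y)=\int_{\mathcal D_x}\|\adj(\mathsf J_1)\mathsf J_0\|\dd v.
\]
The last integrand is continuous on the tangent bundle, and the cut time is bounded and continuous. So this integral is finite and continuous in $x$.

The set $\{(x,y):y\in\C_x\}$ is closed, and $\rho^2$ is smooth outside it. Hence $\Hs(x',y)\to\Hs(x,y)$ as $x'\to x$, for almost every $y$. By the Riesz--Scheff\'e lemma, $x\mapsto\Hs(x,\cdot\,)$ is continuous with values in $L^1(\vol)$, in any local orthonormal frame.

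By (i) we may write $\mu=\psi\vol+\mu'$, with $\psi$ bounded and $\mu'$ supported on a compact set disjoint from $\C_{x_0}$. The integrability assertion follows. Dominated convergence gives the stated gradient. The contribution of $\mu'$ to $F_\mu$ is smooth near $x_0$ and may be differentiated under the integral sign. It remains to treat $F(x)=\int\rho(x,y)^2\psi(y)\dd\!\vol(y)$.

For fixed $y$, the function $\rho(\,\cdot\,,y)^2$ is semiconcave, so its gradient has bounded variation; see \cite{MMU} for a detailed account. The der
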